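\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{The Sharp Recovery Threshold for Sparsity-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Hard Thresholding Pursuit estimates a $k$-sparse near-minimizer of a
smooth cost function when a restricted isometry constant $\rho$ of order $3k$ is
below $0.414$. Later work has raised this value for various algorithms. In this
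paper we determine how far it can be raised. For every order $s\ge 2k$, we prove
that a gradient thresholding method converges geometrically, at an accelerated
rate, whenever $\rho<\sqrt{1-k/s}$. This is $0.707$ for $s=2k$ and $0.816$ for
$s=3k$. We then prove that, for fixed $s/k$, every algorithm using function
values and gradients needs $e^{\Omega(k)}$ evaluations above this threshold, and
that our error bound has the optimal order below it. The same threshold is known
as the limit of $\ell_1$-minimization in compressive sensing. We show that in
that special case it can be crossed: a polynomial-time algorithm recovers every
$k$-sparse vector when $\delta_{2k}\le 1/\sqrt2+\varepsilon_0$, for an absolute
constant $\varepsilon_0>0$.
\end{abstract}

\section{Introduction}

Many statistical models have far more parameters than there are observations,
and can be estimated only because few of the parameters matter. Fitting such a
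model leads to the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^p} f(x)\quad\text{subject to}\quad \|x\|_0\le k,
\end{equation}
in which $f$ is a smooth cost such as a squared residual or a negative
log-likelihood. The problem is NP-hard in general, so guarantees are proved for
costs that are well conditioned on $s$-sparse vectors for some $s>k$.
Conditioning is measured by a restricted condition number $\kappa$, or
equivalently by $\rho=(\kappa-1)/(\kappa+1)$. For least squares, $\rho$ is the
restricted isometry constant $\delta_s$ of the suitably scaled design matrix. A
basic question is which triples $(k,s,\rho)$ allow efficient recovery.

The question has been studied most for least squares. Hard thresholding pursuit
succeeds if $\delta_{3k}<1/\sqrt3$ \citep{Foucart}, and iterative hard
thresholding if $\delta_{3k}<(\sqrt5-1)/2\approx0.618$ \citep{ZhaoLuo}; see also
\citet{ShenLi}. The weakest known condition belongs to $\ell_1$-minimization.
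\citet{CaiZhang} proved that it succeeds if $\delta_s<\sqrt{1-k/s}$ with
$s\ge4k/3$, and that this is sharp for that program. The obstruction for $s=2k$
is due to \citet{DG}. Recently \citet{RZhang} obtained the same sharp threshold
for global minimizers of the Lasso and of its rank- and sparsity-restricted
versions. These results concern the minimizers of particular programs with a
quadratic cost. They do not say what other algorithms can achieve.

For general costs, \citet{YLZ} introduced Gradient Hard Thresholding Pursuit
(GraHTP). Their main theorem gives geometric convergence to any $k$-sparse $\bar
x$, up to an error proportional to the restricted norm of $\nabla f(\bar x)$,
provided $\rho<\sqrt2-1$ at order $3k$. \citet{JTK} allowed arbitrary $\kappa$ by
taking $s$ of order $\kappa^2k$. \citet{AS21} obtained the conditions $\rho<1/3$
at order $2k$ and $\rho<0.47$ at order $3k$, and gave a second method that works
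at sparsity $(12\kappa+6)k$. Their later algorithm \citep{AS22} works at sparsity
$(128\kappa+2)k$ and takes $O(\kappa\log(1/\varepsilon))$ gradient steps. In the
related low-rank problem, \citet{MZ} analyze second-order critical points for
general costs. On the negative side, \citet{LMW} showed under a Small-Set
Expansion hypothesis that sparsity $O(\kappa^{1-\gamma}k)$, for fixed $\gamma>0$,
does not suffice to match the best $k$-sparse objective value in polynomial time.
That result fixes an exponent but does not locate a threshold.

\subsection{Our Contribution}

Let $s\ge2k$ and $\rho_*=\sqrt{1-k/s}$. We work under the same type of hypothesis
as \citet{YLZ} and prove three results.
\begin{itemize}
\item Geometric convergence up to an error of order
$\|\nabla_sf(\bar x)\|/(\rho_*-\rho)$ is achievable for \emph{every}
$\rho<\rho_*$, that is, whenever $s>k(\kappa+1)^2/(4\kappa)$
(Theorem~\ref{thm:main}). The output is $k$-sparse. At a fixed relative distance
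from this bound on $s$, the number of gradients needed to halve the error bound
is $O(\sqrt\kappa)$.
\item No algorithm that uses subexponentially many values and gradients can
improve the threshold or the order of the error, even for convex $f$
(Theorem~\ref{thm:lower}). No complexity assumption is needed.
\item For noiseless least squares with an explicitly given matrix, recovery in
polynomial time is possible strictly beyond $\delta_{2k}=1/\sqrt2$
(Theorem~\ref{thm:cs}).
\end{itemize}
As far as we know, the first two results are the first to determine the threshold
for general costs, and the third is the first polynomial-time guarantee past the
bound of \citet{CaiZhang}.

\subsection{Notation}

Let $x\in\R^p$ and let $F$ be a set of indices.
\begin{itemize}
\item $\|x\|$, $\|x\|_1$, $\|x\|_\infty$: the Euclidean, $\ell_1$ and maximum norms.
\item $\supp(x)$ and $\|x\|_0$: the support of $x$ and its size.
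\item $x_F$: the vector $x$ with the entries outside $F$ set to zero.
\item $\R^F$: the vectors supported in $F$; $\one_F$: the indicator vector of $F$.
\item $\mathcal T_k(x)$: the vector keeping only $k$ entries of $x$ of largest modulus.
\item $\nabla_Ff=(\nabla f)_F$ and $\nabla_sf=\mathcal T_s(\nabla f)$.
\item $\soft_\lambda(x)$: the vector with entries $\sign(x_i)\max\{|x_i|-\lambda,0\}$.
\item $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
\end{itemize}

\subsection{Paper Organization}

The algorithm is described in \S\ref{sec:alg}. Its guarantees and the matching
lower bound are stated in \S\ref{sec:theory}. Logistic regression and compressive
sensing are treated in \S\ref{sec:app}, and \S\ref{sec:concl} lists open
questions. The proofs are in the appendices.

\section{Gradient Homotopy Thresholding}\label{sec:alg}

GraHTP takes a gradient step, keeps the $k$ largest entries and minimizes $f$
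over them. This iteration has spurious fixed points below $\rho_*$
(Remark~\ref{rem:htp}), so we use the procedure in Algorithm~\ref{alg}, which we
call GraHom. Its inputs are $k$, $s$ and the constants $\zeta,\rho$ of
Definition~\ref{def:C} below. From them we set
\begin{equation}\label{eq:param}
\kappa=\frac{1+\rho}{1-\rho},\qquad
\theta=1-\frac{k}{s(1-\rho^2)},\qquad
\mu=1-\Big(\frac{\theta}{120}\Big)^2,\qquad N=\lceil2\sqrt\kappa\,\rceil .
\end{equation}
The margin $\theta$ is positive exactly when $\rho<\rho_*$.

Step \textbf{S1} lowers a threshold $\lambda$. Step \textbf{S2} takes $N$
accelerated proximal gradient steps on $\zeta f+\lambda\|\cdot\|_1$. Step
\textbf{S3} extracts a $k$-sparse estimate, and stops if it disagrees with an
earlier one. Because of this test, the size of $\nabla f(\bar x)$ need not be
known.

\begin{algorithm}[ht]
\caption{Gradient Homotopy Thresholding (GraHom).}\label{alg}
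\DontPrintSemicolon
\textbf{Initialization:} $z^{(0)}=x^{(0)}=0$ and $\lambda_0=\zeta\|\nabla f(0)\|_\infty$.\;
\For{$t=1,2,\dots$}{
(\textbf{S1}) Set $\lambda_t=\mu\lambda_{t-1}$.\;
(\textbf{S2}) Set $w^{-1}=w^0=z^{(t-1)}$. For $j=0,\dots,N-1$ compute
\[
y^j=w^j+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^j-w^{j-1}),\qquad
w^{j+1}=\frac{\soft_{\lambda_t}\big((1+\rho)y^j-\zeta\nabla f(y^j)\big)}{1+\rho},
\]
and set $z^{(t)}=w^N$.\;
(\textbf{S3}) Set $x^{(t)}=\mathcal T_k(z^{(t)})$. If
$\|x^{(t)}-x^{(\tau)}\|>5\sqrt{s\kappa}\,\lambda_\tau$ for some $\tau<t$, halt and
redefine $x^{(t')}=x^{(t-1)}$ for all $t'\ge t$.\;
}
\end{algorithm}

The ingredients are known. Steps \textbf{S1} and \textbf{S2} are a version of the
proximal gradient homotopy of \citet{XZ}, accelerated as in \citet{LX}. Those
papers treat least squares with $s$ a large multiple of $\kappa k$, and the second
already obtains a $\sqrt\kappa$ rate there, up to a logarithmic factor. Path
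following for more general costs was studied by \citet{WLZ}. The test in
\textbf{S3} is the rule of \citet{Lepski}. Our contribution is an analysis that
keeps the iterates sparse for every $\rho<\rho_*$.

\section{Theoretical Analysis}\label{sec:theory}

We first show that GraHom converges as long as $\lambda_t$ stays above the noise
level. We then derive the recovery guarantee and prove that it is optimal.
Throughout, $f$ is differentiable and $2k\le s\le p$. Our hypothesis is the
following condition of \citet{YLZ}.

\begin{definition}[Condition $C(s,\zeta,\rho)$]\label{def:C}
Let $\zeta>0$ and $0<\rho<1$. The function $f$ satisfies $C(s,\zeta,\rho)$ if
\[
\|x-y-\zeta\nabla_Ff(x)+\zeta\nabla_Ff(y)\|\le\rho\|x-y\|
\qquad\text{whenever } |F|\le s \text{ and } x,y\in\R^F .
\]
\end{definition}

The condition says nothing about $f$ at points with more than $s$ nonzero
entries. It has the following standard reformulation, proved in
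Appendix~\ref{app:equiv}.

\begin{lemma}\label{lem:equiv}
Condition $C(s,\zeta,\rho)$ holds if and only if, for all $|F|\le s$ and
$x,y\in\R^F$,
\[
\frac{1-\rho}{2}\|x-y\|^2\le\zeta D_f(x,y)\le\frac{1+\rho}{2}\|x-y\|^2 .
\]
\end{lemma}

\begin{remark}\label{rem:rsc}
A restricted $m_s$-strongly convex and $M_s$-smooth function therefore satisfies
the condition with $\zeta=2/(m_s+M_s)$ and $\kappa=M_s/m_s$. The inequality
$\rho<\rho_*$ then reads $s>k(\kappa+1)^2/(4\kappa)$.
\end{remark}

The threshold comes from the next lemma, proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $f$ satisfy $C(s,1,\rho)$, let $\supp(\bar x)\subseteq S\subseteq F$ with
$|F|\le s$, and put $\epsilon=\|\nabla_sf(\bar x)\|$. Suppose that $x\in\R^F$ and
$u=\nabla f(x)$ satisfy $x_iu_i\le0$ for all $i\notin S$. Then
\[
\|x-\bar x\|\le\frac{\|u_S\|+\epsilon}{1-\rho},\qquad
\|u_{F\setminus S}\|\le\frac{\rho\|u_S\|+\epsilon}{\sqrt{1-\rho^2}} .
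\]
\end{lemma}

To see its role, take $\epsilon=0$ and $|S|=k$, and let $x$ be stationary for
$f+\lambda\|\cdot\|_1$. If $x$ had exactly $s-k$ nonzero entries outside $S$, the
lemma would give $s-k\le k\rho^2/(1-\rho^2)$, which means $\rho\ge\rho_*$.
Bounding the support of a Lasso solution through its optimality conditions is a
familiar idea \citep{ZH,McRae}. Here it is done with no loss in the constant.

\subsection{Convergence}

Given a $k$-sparse vector $\bar x$, call $\lambda>0$ \emph{admissible} if
$8\zeta\|\nabla_sf(\bar x)\|\le\theta\lambda\sqrt{s(1-\rho^2)}$.

\begin{theorem}\label{thm:track}
Let $f$ satisfy $C(s,\zeta,\rho)$ with $\rho<\rho_*$, and let $\bar x$ be
$k$-sparse. If $\lambda_t$ is admissible, then GraHom does not halt in its first
$t$ iterations, and
\[
|\supp(z^{(t)})\cup\supp(\bar x)|\le s,\qquad
\|z^{(t)}-\bar x\|\le\tfrac65\sqrt{s\kappa}\,\lambda_t .
\]
\end{theorem}

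The proof is in Appendix~\ref{app:track}. The difficulty is that one accelerated
step involves three iterates, a stationary point and $\bar x$, and all five
supports must fit in one set of size $s$. Adding their sizes would lose a
constant factor. We show instead that the iterates use only coordinates on which
the optimality condition is nearly tight in an $\ell_2$ sense.
Lemma~\ref{lem:key} then bounds the size of the union directly.

\subsection{Sparse Recovery Performance}

We can now state our main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $s\ge2k$ and let $f$ satisfy $C(s,\zeta,\rho)$ with
$\rho<\rho_*=\sqrt{1-k/s}$. Then for every $k$-sparse $\bar x$ and every $t\ge0$,
the $k$-sparse iterate of GraHom satisfies
\[
\|x^{(t)}-\bar x\|\le\max\left\{3\mu^t\sqrt{s\kappa}\,\zeta\|\nabla f(0)\|_\infty,\;
\frac{85\,\zeta}{\rho_*-\rho}\|\nabla_sf(\bar x)\|\right\}.
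\]
\end{theorem}

The first term falls below $\varepsilon$ after
$O\big(\theta^{-2}\sqrt\kappa\,\log(2+s\kappa\lambda_0/\varepsilon)\big)$
gradient evaluations, independently of $p$. If $\nabla f(\bar x)=0$, the support
of $x^{(t)}$ contains that of $\bar x$ after finitely many iterations, and one
minimization of $f$ over this support returns $\bar x$ exactly.

At order $3k$, the condition is $\rho<0.816$. This compares with $0.414$ in
\citet[Theorem~2]{YLZ} and $0.618$ in \citet{ZhaoLuo}. At order $2k$ it is
$\rho<0.707$, compared with $1/3$ in \citet{AS21}. For large $\kappa$ it asks for
$s\approx\kappa k/4$. Twice that value gives $\theta\approx1/2$, and the gradient
count then scales as $\sqrt\kappa$, compared with $\kappa$ in \citet{AS22}.

Two qualifications apply. Our numerical constants are large, so the earlier
bounds are numerically better when $\rho$ is small. Also, the relaxed-sparsity
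results of \citet{JTK} and \citet{AS21,AS22} control the objective value, while we
study only the estimation error.

\begin{remark}\label{rem:htp}
No analysis of GraHTP with the step sizes $\eta<\zeta$ of \citet{YLZ} and an
arbitrary starting point can reach $\rho_*$. Let $k=1$, $\bar x=e_1$,
$h=x-\bar x$ and $f(x)=\frac12\|h\|^2+\rho h_1h_2$. Then $C(s,1,\rho)$ holds for
all $s$, and $\nabla f(\rho e_2)=-(1-\rho^2)e_1$. If $\rho>(\sqrt5-1)/2$, then
$\eta(1-\rho^2)<\rho$, so $\rho e_2$ is a fixed point with or without debiasing.
\end{remark}

\subsection{Optimality}

A \emph{$Q$-query algorithm} is any randomized procedure that evaluates $f$ and
$\nabla f$ at no more than $Q$ adaptively chosen points and returns a vector
$\hat x$. Neither the queries nor the output need be sparse, and computation is
unrestricted.

\begin{theorem}\label{thm:lower}
Fix $\nu\ge2$ and $\rho'\in(\sqrt{1-1/\nu},1)$. There are $c>0$ and $k_0$ such
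that the following holds for $k\ge k_0$, $s\le\nu k$, $p\ge2\nu k$ and
$\rho\in(0,1)$. For every $e^{ck}$-query algorithm there are a convex function
$f$ with Lipschitz gradient satisfying $C(s,1,\rho)$, and a $k$-sparse
$\bar x\ne0$, such that
\[
\|\nabla f(\bar x)\|\le\max\{1-\rho/\rho',0\}\,\|\bar x\|
\qquad\text{and}\qquad
\mathbb P\big(\|\hat x-\bar x\|\ge\tfrac12\|\bar x\|\big)\ge1-e^{-ck}.
\]
\end{theorem}

Take $s=\nu k$. If $\rho>\rho_*$, choose $\rho'=\rho$. Then $\bar x$ is a global
minimizer of $f$, and the only $k$-sparse one, yet approximating it takes
exponentially many queries. If $\rho<\rho_*$, choose $\rho'$ close to $\rho_*$.
Since $\rho_*/2>1/3$, the error is then at least
$\|\nabla f(\bar x)\|/(3(\rho_*-\rho))$, which matches Theorem~\ref{thm:main} up to
an absolute constant. If $\rho=\rho_*$, letting $\rho'$ decrease to $\rho_*$ rules
out any error bound $C\|\nabla_sf(\bar x)\|$ with $C$ independent of $k$.

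The proof is in Appendix~\ref{app:lower}. It uses the two-valued null vector from
the counterexamples of \citet{DG} and \citet{CaiZhang}. We hide this vector in the
convex hull of a ball and a point, a standard device for oracle lower bounds in
convex geometry \citep[see, e.g.,][]{LS}.

\section{Applications}\label{sec:app}

\subsection{Sparsity-Constrained Logistic Regression}

For samples $(u^{(i)},v^{(i)})\in\R^p\times\{-1,1\}$ and $\alpha>0$, let
\[
f(w)=\frac1n\sum_{i=1}^n\log\big(1+\exp(-2v^{(i)}w^\top u^{(i)})\big)+\frac\alpha2\|w\|^2 .
\]
Let $\Sigma_n=\frac1n\sum_iu^{(i)}u^{(i)\top}$, and let $\Lambda_s>0$ be the largest
eigenvalue of its $s\times s$ principal submatrices. The sigmoid has derivative at
most $1/4$, so $\alpha I\preceq\nabla^2f\preceq\alpha I+\Sigma_n$. Thus
Remark~\ref{rem:rsc} applies with $\kappa=1+\Lambda_s/\alpha$. Since
$(\kappa+1)^2/(4\kappa)<(\kappa+3)/4$, Theorem~\ref{thm:main} holds as soon as
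\[
\alpha\ge\frac{k\Lambda_s}{4(s-k)}\qquad\text{for some } s\ge2k .
\]

\subsection{Compressive Sensing}

The restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that
$|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $s$-sparse $x$. The cost
$\frac12\|Ax-y\|^2$ satisfies $C(s,1,\rho)$ when $\delta_s(A)\le\rho$. For
$s\ge2k$, Theorem~\ref{thm:main} therefore gives a geometric rate throughout the
range of \citet{CaiZhang}.

The hard functions of Theorem~\ref{thm:lower} are not quadratic. Our last result
shows that quadratic costs are in fact strictly easier.

\begin{theorem}\label{thm:cs}
There are an absolute constant $\varepsilon_0>0$ and a deterministic
polynomial-time algorithm with the following property. Given $k$, a rational
matrix $A$ with $\delta_{2k}(A)\le1/\sqrt2+\varepsilon_0$, and a rational vector
$y=A\bar x$ with $\|\bar x\|_0\le k$, it returns $\bar x$.
\end{theorem}

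The algorithm and its proof are in Appendix~\ref{app:cs}. If the Lasso path fails
just above $1/\sqrt2$, then Lemma~\ref{lem:key} is almost an equality. This forces
a block structure on $A^\top A$, from which we can compute a set that lies mostly
in the true support. Removing the penalty on that set restores recovery. The
benefit of such a support estimate is known \citep{FMSY}; the new step is to find
one. The constant $\varepsilon_0$ given by the proof is very small, and we have
not computed it.

\section{Conclusion}\label{sec:concl}

Under Condition $C(s,\zeta,\rho)$, the value $\sqrt{1-k/s}$ separates geometric
convergence from exponential query complexity, and the best achievable error below
it has order $\zeta\|\nabla_sf(\bar x)\|/(\rho_*-\rho)$. Our study is theoretical,
and the parameters in \eqref{eq:param} were chosen to simplify the proofs. Two
questions remain open: the best dependence of the rate on the margin $\theta$, and
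the exact polynomial-time threshold for least squares, which by
Theorem~\ref{thm:cs} exceeds $1/\sqrt2$ at order $2k$.

\appendix
\section{Technical Proofs}

Replacing $f$ by $\zeta f$, we assume $\zeta=1$. We write $m=1-\rho$ and
$M=1+\rho$. We use the following fact \citep[Theorem~2.1.5]{Nesterov}: if
$0\le D_g(x,y)\le\frac\ell2\|x-y\|^2$ on a Euclidean space, then
\begin{equation}\label{eq:coco}
\|\nabla g(x)-\nabla g(y)\|^2\le2\ell D_g(x,y).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}

\begin{proof}
Work on $\R^F$. The condition says that $\psi=\frac12\|\cdot\|^2-f$ has a
$\rho$-Lipschitz gradient. Integration gives
$|D_\psi(x,y)|\le\frac\rho2\|x-y\|^2$, which is the stated pair of inequalities.
Conversely, these inequalities allow us to apply \eqref{eq:coco} to
$g=f-\frac m2\|\cdot\|^2$ with $\ell=2\rho$. Let $d=\nabla g(x)-\nabla g(y)$.
Averaging over the two orders of $x,y$ gives $\|d\|^2\le2\rho\langle d,x-y\rangle$.
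This is $\|\rho(x-y)-d\|\le\rho\|x-y\|$, which is the condition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Let $h=x-\bar x$. Outside $S$ we have $h_iu_i=x_iu_i\le0$, so
$\langle h,u\rangle\le\|h\|\|u_S\|$. Together with the condition applied to $x$ and
$\bar x$, this gives
\[
(\|h\|-\|u_S\|)^2+\|u_{F\setminus S}\|^2\le\|h-u_F\|^2\le(\rho\|h\|+\epsilon)^2 .
\]
Dropping the second term on the left proves the first claim. The Cauchy--Schwarz
inequality with the unit vector $(\rho,\sqrt{1-\rho^2})$ gives
$\rho(\|h\|-\|u_S\|)+\sqrt{1-\rho^2}\,\|u_{F\setminus S}\|\le\rho\|h\|+\epsilon$,
which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}

Fix $S\supseteq\supp(\bar x)$ with $|S|=k$, and let
$\epsilon=\|\nabla_sf(\bar x)\|$. For $\lambda>0$ put
\[
\phi_\lambda=f+\lambda\|\cdot\|_1,\qquad L=\lambda\sqrt{s\kappa},\qquad
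b=\theta\lambda\sqrt s/24 .
\]
Then $\lambda\sqrt k\le\lambda\sqrt{s(1-\rho^2)}=mL$, and admissibility means
$\epsilon\le\theta mL/8$.

Call $x^*\in\R^F$ \emph{$\lambda$-stationary on $F$} if $u=\nabla f(x^*)$
satisfies $|u_i|\le\lambda$ on $F$ and $u_i=-\lambda\sign(x^*_i)$ on
$\supp(x^*)$. We omit ``on $F$'' when $F=\{1,\dots,p\}$. The \emph{slack} of $x^*$
is the vector $\sigma$ with entries $\sigma_i=\lambda-|u_i|$. It is nonnegative on
$F$ and zero on $\supp(x^*)$. For $z\in\R^F$,
\begin{equation}\label{eq:gap}
\phi_\lambda(z)-\phi_\lambda(x^*)=D_f(z,x^*)+\sum_i(\lambda|z_i|+u_iz_i)
\ge D_f(z,x^*)+\sum_i\sigma_i|z_i| .
\end{equation}

\begin{lemma}\label{lem:count}
Let $\lambda$ be admissible and let $x^*$ be $\lambda$-stationary on
$F\supseteq S$, where $|F|\le s$. Then $\|x^*-\bar x\|\le\frac98L$. If moreover
$\|\sigma_{F\setminus S}\|<9b$, then $|F|<s$.
\end{lemma}

\begin{proof}
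Apply Lemma~\ref{lem:key} with $\|u_S\|\le\lambda\sqrt k\le mL$. The first claim is
immediate. Suppose $|F|=s$, and let $r=s-k$. By \eqref{eq:param},
$\rho^2k/(1-\rho^2)=r-\theta s$. Hence
\[
\|\sigma_{F\setminus S}\|\ge\lambda\sqrt r-\|u_{F\setminus S}\|
\ge\lambda\big(\sqrt r-\sqrt{r-\theta s}\big)-\frac{\theta\lambda\sqrt s}8
\ge\Big(\frac12-\frac18\Big)\theta\lambda\sqrt s=9b. \qedhere
\]
\end{proof}

Say that $z$ is \emph{$(\lambda,a,c)$-close} if there is a $\lambda$-stationary
$x^*$, with slack $\sigma$, such that
\[
|S\cup\supp(x^*)\cup\supp(z)|\le s,\qquad
\|\sigma_{\supp(z)}\|\le ab,\qquad
M\big(\phi_\lambda(z)-\phi_\lambda(x^*)\big)\le cb^2 .
\]
If $\lambda$ is admissible and $z$ is $(\lambda,4,\frac14)$-close, then
\eqref{eq:gap} and Lemma~\ref{lem:equiv} give
$\|z-x^*\|\le b/\sqrt{2mM}\le L/32$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:err}
\|z-\bar x\|\le\tfrac65L .
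\end{equation}
The next two lemmas describe the effect of \textbf{S2} and of \textbf{S1}.

\begin{lemma}\label{lem:inner}
If $\lambda$ is admissible and $w^0$ is $(\lambda,5,\frac12)$-close, then the
vector $w^N$ computed by \textbf{S2} with threshold $\lambda$ is
$(\lambda,4,\frac14)$-close.
\end{lemma}

\begin{proof}
Let $x^*$ be the stationary point associated with $w^0$, with gradient $u$ and
slack $\sigma$. Put $\omega=\kappa^{-1/2}$ and
$v^j=w^{j-1}+(w^j-w^{j-1})/\omega$, so that
$y^j=w^j+\frac{\omega}{1+\omega}(v^j-w^j)$. We use the usual potential for
Nesterov's method,
\[
\mathcal E_j=\phi_\lambda(w^j)-\phi_\lambda(x^*)+\tfrac m2\|v^j-x^*\|^2 .
\]
Let $Z_j=S\cup\supp(x^*)\cup\supp(w^j)\cup\supp(w^{j-1})$. We prove by induction
that
\begin{equation}\label{eq:ind}
|Z_j|\le s,\qquad \|\sigma_{\supp(w^j)}\|\le5b,\qquad
\|\sigma_{\supp(w^{j-1})}\|\le5b,\qquad M\mathcal E_j\le b^2 .
\end{equation}
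For $j=0$ we have $v^0=w^0$, so
$\mathcal E_0\le2(\phi_\lambda(w^0)-\phi_\lambda(x^*))$ by \eqref{eq:gap}, and
\eqref{eq:ind} holds. Assume it for $j$, and write $w,v,y$ for $w^j,v^j,y^j$.

\emph{The new support.} Let $J\subseteq\supp(w^{j+1})$ be maximal subject to
$|Z_j\cup J|\le s$, and put $F=Z_j\cup J$. Let $T(x)=Mx-\nabla f(x)$, and write
\[
T(y)=Mw-u+e,\qquad e=\big(T(y)-T(w)\big)-\big(\nabla f(w)-u\big).
\]
By \eqref{eq:gap}, $\frac m2(\|w-x^*\|^2+\|v-x^*\|^2)\le\mathcal E_j$. Hence
\[
\|y-w\|\le\omega\big(\|v-x^*\|+\|w-x^*\|\big)\le2\sqrt{\mathcal E_j/M}.
\]
On $\R^F$ the map $x\mapsto T(x)_F$ is Lipschitz with constant $2\rho\le M$, so
$\|(T(y)-T(w))_F\|\le2b$. By \eqref{eq:coco} and \eqref{eq:gap},
$\|(\nabla f(w)-u)_F\|\le\sqrt2\,b$. Thus $\|e_F\|\le(2+\sqrt2)b$.

For $i\in J$ we have $|T(y)_i|>\lambda$, and so $\sigma_i\le M|w_i|+|e_i|$.
Multiply by $\sigma_i$, sum over $J$ and use \eqref{eq:gap}:
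\[
\|\sigma_J\|^2\le b^2+(2+\sqrt2)\,b\,\|\sigma_J\| .
\]
This implies $\|\sigma_J\|\le4b$. Therefore
$\|\sigma_{F\setminus S}\|^2\le(25+25+16)b^2<81b^2$, and Lemma~\ref{lem:count}
gives $|F|<s$. By maximality, $J=\supp(w^{j+1})$. We have shown that
$w^{j+1}\in\R^F$ and $\|\sigma_{\supp(w^{j+1})}\|\le4b$.

\emph{The potential.} All the points involved now lie in $\R^F$, so the standard
argument applies. The vector $w^{j+1}$ minimizes the $M$-strongly convex function
$f(y)+\langle\nabla f(y),\cdot-y\rangle+\frac M2\|\cdot-y\|^2+\lambda\|\cdot\|_1$.
By Lemma~\ref{lem:equiv}, every $z\in\R^F$ therefore satisfies
\[
\phi_\lambda(w^{j+1})+\tfrac M2\|w^{j+1}-z\|^2\le\phi_\lambda(z)+\tfrac{M-m}2\|y-z\|^2 .
\]
Take $z=(1-\omega)w+\omega x^*$. Then $w^{j+1}-z=\omega(v^{j+1}-x^*)$ and
$y-z=\frac\omega{1+\omega}\big((v-x^*)+\omega(w-x^*)\big)$. Strong convexity of
$\phi_\lambda$ on $\R^F$ and convexity of $\|\cdot\|^2$ give
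\begin{align*}
\phi_\lambda(z)&\le(1-\omega)\phi_\lambda(w)+\omega\phi_\lambda(x^*)
-\tfrac m2\omega(1-\omega)\|w-x^*\|^2,\\
\tfrac{M-m}2\|y-z\|^2&\le\tfrac m2(1-\omega)\big(\|v-x^*\|^2+\omega\|w-x^*\|^2\big).
\end{align*}
Combining these three inequalities yields
$\mathcal E_{j+1}\le(1-\omega)\mathcal E_j$, which completes the induction.
Finally, $M\mathcal E_N\le e^{-2}b^2\le b^2/4$.
\end{proof}

\begin{lemma}\label{lem:outer}
If $\lambda'=\mu\lambda$ is admissible and $z$ is $(\lambda,4,\frac14)$-close, then
$z$ is $(\lambda',5,\frac12)$-close.
\end{lemma}

\begin{proof}
Here $b$ and $L$ refer to $\lambda$, which is also admissible. Let $x^*$ be the
stationary point associated with $z$, with gradient $u$ and slack $\sigma$. Put
$Z=S\cup\supp(x^*)\cup\supp(z)$. Let $x'$ minimize $\phi_{\lambda'}$ over
$\{x:|Z\cup\supp(x)|\le s\}$. It exists because this set is a finite union of
subspaces on which $\phi_{\lambda'}$ is strongly convex. Then $x'$ is
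$\lambda'$-stationary on $F=Z\cup\supp(x')$. Let $u'$ and $\sigma'$ be its gradient
and slack.

From $\phi_{\lambda'}(x')\le\phi_{\lambda'}(\bar x)$ we get
\[
\lambda'(\|x'\|_1-\|\bar x\|_1)\le f(\bar x)-f(x')
\le\epsilon\|x'-\bar x\|-\frac m2\|x'-\bar x\|^2
\le\frac{\epsilon^2}{2m}\le\frac{m\mu^2L^2}{128}.
\]
Let $x$ be either $z$ or $x^*$. By \eqref{eq:err} and Lemma~\ref{lem:count},
$\lambda(\|\bar x\|_1-\|x\|_1)\le\lambda\sqrt k\,\|x-\bar x\|\le\frac65mL^2$. Hence
$\lambda(\|x'\|_1-\|x\|_1)\le\frac54mL^2=\frac54M\lambda^2s$. Since $M\le2$,
\[
M(\lambda-\lambda')(\|x'\|_1-\|x\|_1)\le5(1-\mu)\lambda^2s=b^2/5 .
\]
Also $\phi_\lambda(x')\ge\phi_\lambda(x^*)$, by \eqref{eq:gap} on $F$. Therefore
\begin{equation}\label{eq:shift}
M\big(\phi_{\lambda'}(x)-\phi_{\lambda'}(x')\big)
\le M\big(\phi_\lambda(x)-\phi_\lambda(x^*)\big)+b^2/5 .
\end{equation}
For $x=z$, the right side is at most $\frac9{20}b^2\le\frac12(\mu b)^2$, as
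required.

For $x=x^*$, combining \eqref{eq:shift} with \eqref{eq:gap} and \eqref{eq:coco}
gives $\|(u-u')_F\|^2\le\frac25b^2$. On $F$ we have
$0\le\sigma'_i\le\sigma_i+|u_i-u'_i|$, so
\[
\|\sigma'_{\supp(z)\cup\supp(x^*)}\|\le\big(4+\sqrt{2/5}\big)b\le5\mu b .
\]
As $\sigma'$ vanishes on $\supp(x')$, Lemma~\ref{lem:count} gives $|F|<s$. Thus $x'$
minimizes $\phi_{\lambda'}$ on $\R^{F\cup\{i\}}$ for every $i$. It is therefore
$\lambda'$-stationary, and it has all three required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
If $\lambda_t$ is admissible, so are all earlier thresholds. The vector $0$ is
$\lambda_0$-stationary, so $z^{(0)}$ is $(\lambda_0,4,\frac14)$-close. By
Lemmas~\ref{lem:outer} and~\ref{lem:inner}, $z^{(\tau)}$ is
$(\lambda_\tau,4,\frac14)$-close for every $\tau\le t$. This gives the support bound
and, by \eqref{eq:err}, the error bound. Put $L_\tau=\sqrt{s\kappa}\,\lambda_\tau$.
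Since $\mathcal T_k(z)$ is a nearest $k$-sparse vector to $z$,
\begin{equation}\label{eq:xerr}
\|x^{(\tau)}-\bar x\|\le2\|z^{(\tau)}-\bar x\|\le\tfrac{12}5L_\tau\qquad(\tau\le t).
\end{equation}
By the triangle inequality, the test in \textbf{S3} does not cause a halt.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $\lambda_t$ is admissible, use \eqref{eq:xerr}. Otherwise, suppose first that
there is a last admissible index $\tau<t$. Then $\mu L_\tau<8\epsilon/(\theta m)$.
The vector $x^{(t)}$ either equals $x^{(\tau)}$ or has passed the test against it.
Hence
\[
\|x^{(t)}-\bar x\|\le\big(5+\tfrac{12}5\big)L_\tau\le\frac{60\,\epsilon}{\theta m}.
\]
If no index is admissible, then $L_0\le8\epsilon/(\theta m)$. The test gives
$\|x^{(t)}\|\le5L_0$, and Lemma~\ref{lem:key} at $x=0$ gives
$\|\bar x\|\le L_0+\epsilon/m$. The error is then at most $49\epsilon/(\theta m)$.
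To finish, note that $60\sqrt2<85$ and
\[
\theta m=\frac{\rho_*^2-\rho^2}{1+\rho}\ge\rho_*(\rho_*-\rho)\ge\frac{\rho_*-\rho}{\sqrt2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Construction.} Let $\rho_\nu=\sqrt{1-1/\nu}$. Choose constants $\gamma$ and
$\sigma\in(0,\frac13)$ with
\[
\gamma<\frac{1-\rho_\nu}{1+\rho_\nu},\qquad
(1-3\sigma)\gamma\ge\frac{1-\rho'}{1+\rho'},
\]
and put $\tau=\sigma\sqrt\gamma$. Let $n=\lceil k/(1-\rho_\nu)\rceil$,
$\pi=k/n<\frac12$ and $R^2=k(1-\pi)$. Since $1/(1-\rho_\nu)=(1+\rho_\nu)\nu$, we have
$\nu k<n\le p$ for large $k$. For large $k$ we also have
\begin{equation}\label{eq:gamma}
\frac{(n-\nu k)\pi^2}{R^2}=\frac{\pi(1-\nu\pi)}{1-\pi}\ge\gamma,
\end{equation}
because the middle expression tends to $(1-\rho_\nu)/(1+\rho_\nu)$.

Let $o=\pi\one_{\{1,\dots,n\}}$, and let $\mathcal B$ be the closed ball with center
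$o$ and radius $\tau R$. For a $k$-subset $S$ of $\{1,\dots,n\}$, let
$\bar x=\one_S$. Then $v=(\bar x-o)/R$ is a unit vector. Let $K_S$ be the convex
hull of $\mathcal B\cup\{\bar x\}$. With $\alpha=\min\{1,\rho/\rho'\}$, define
\[
f_S(x)=\alpha\,\frac{1+\rho'}2\dist(x,K_S)^2+\frac{1-\alpha}2\|x-o\|^2 .
\]
Define $f_0$ in the same way with $\mathcal B$ in place of $K_S$. Half the squared
distance to a closed convex set is convex and has a $1$-Lipschitz gradient. So
$f_S$ is convex with Lipschitz gradient. Moreover
$\nabla f_S(\bar x)=(1-\alpha)Rv$, which has norm at most $(1-\alpha)\|\bar x\|$.

\emph{Verifying the condition.} Fix $|F|\le s$. The set $K_S$ is the union over
$a\in[0,R]$ of the balls with center $\bar x-av$ and radius $\tau a$. The first $n$
entries of $v$ have modulus at least $\pi/R$, and those of
$\bar x-av=(1-a/R)\bar x+(a/R)o$ are at least $a\pi/R$. At least $n-\nu k$ of these
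indices lie outside $F$. For $x\in\R^F$ and $w=x-\bar x+av$, \eqref{eq:gamma} thus
gives
\[
\|v_{F^c}\|^2\ge\gamma,\qquad \tau a\le\sigma\|w\| .
\]
In particular $\frac12\dist(x,K_S)^2=\min_{a\in[0,R]}G(x,a)$, where
$G(x,a)=\frac12(\|w\|-\tau a)^2$.

Consider a direction $(\dot x,\dot a)\in\R^F\times\R$, and let
$\dot w=\dot x+\dot av$. The coordinates outside $F$ show that
$\tau|\dot a|\le\sigma\|\dot w\|$. Also
$\|\dot w\|^2\ge\|\dot x\|^2-\langle\dot x,v\rangle^2\ge\gamma\|\dot x\|^2$. Where
$w\ne0$, put $e=w/\|w\|$. The second derivative of $G$ in this direction is
\[
\big(\langle e,\dot w\rangle-\tau\dot a\big)^2
+\Big(1-\frac{\tau a}{\|w\|}\Big)\big(\|\dot w\|^2-\langle e,\dot w\rangle^2\big)
\ge(1-3\sigma)\|\dot w\|^2\ge\frac{1-\rho'}{1+\rho'}\|\dot x\|^2 .
\]
Since $w\ne0$ for $a>0$, the function $G-\frac{1-\rho'}{2(1+\rho')}\|x\|^2$ is jointly
convex on $\R^F\times(0,R]$, and by continuity on $\R^F\times[0,R]$. Minimizing over
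$a$ preserves convexity. Hence $\frac{1+\rho'}2\dist(\cdot,K_S)^2$ is
$(1-\rho')$-strongly convex and $(1+\rho')$-smooth on $\R^F$. The corresponding
constants for $f_S$ are $1-\alpha\rho'$ and $1+\alpha\rho'$. As $\alpha\rho'\le\rho$,
Lemma~\ref{lem:equiv} gives $C(s,1,\rho)$.

\emph{Hiding the support.} Call $x$ \emph{blind} if
$\langle x-o,v\rangle\le\tau\|x-o\|$. A blind point has the same projection on $K_S$
as on $\mathcal B$. This is clear for $x\in\mathcal B$. Otherwise let
$e=(x-o)/\|x-o\|$. The half-space $\{z:\langle e,z-o\rangle\le\tau R\}$ contains
$\mathcal B$ and $\bar x$, so both projections equal $o+\tau Re$. Thus $f_S$ and $f_0$
have the same value and gradient at blind points. A blind point also satisfies
\[
\|x-\bar x\|^2\ge\|x-o\|^2-2\tau R\|x-o\|+R^2\ge(1-\tau^2)R^2\ge\tfrac14\|\bar x\|^2 .
\]

Choose $S$ uniformly at random. This is the law of a set containing each index
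independently with probability $\pi$, conditioned to have size $k$. The conditioning
event has probability at least $1/(n+1)$, because $k$ is the mode of the size. For a
fixed unit vector $e$, Hoeffding's inequality therefore gives
\[
\mathbb P\big(\langle e,\one_S-o\rangle>\tau R\big)\le(n+1)\exp(-2\tau^2R^2)\le(n+1)\exp(-\tau^2k).
\]
Run the algorithm on $f_0$. Its $Q$ queries and its output are independent of $S$.
They are all blind except with probability $(Q+1)(n+1)\exp(-\tau^2k)$, which is at
most $\exp(-ck)$ for $c=\tau^2/3$ and large $k$. When they are all blind, the run on
$f_S$ with the same random choices is identical, and its error is at least
$\frac12\|\bar x\|$. Averaging over $S$ yields one set $S$ with the stated property.
\end{proof}

\section{The Algorithm and Proof of Theorem~\ref{thm:cs}}\label{app:cs}

We use two published results. First, a convex quadratic program with rational data
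can be solved exactly in polynomial time \citep{KTK}. Second, there are an absolute
constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a rational
matrix $X$, finds a sign vector $h$ with
$\|Xh\|_1\ge c_0\max_{\|h'\|_\infty\le1}\|Xh'\|_1$ \citep{AN}.

We choose rational absolute constants in this order: $c_1$ small, $C_1$ large, $\eta$
small, and $k_0$ large. Put $\rho=\sqrt{1/2+\eta^2}$ and
$\varepsilon_0=\rho-1/\sqrt2$. For $k<k_0$ we use exhaustive search, so let
$k\ge k_0$. Constants in $O(\cdot)$ never depend on $\eta$ or $k$. They depend on
$c_1,C_1$ only in Case~3 below.

Let $f(x)=\frac12\|Ax-y\|^2$, so that Lemma~\ref{lem:key} applies with $s=2k$ and
$\epsilon=0$. Let $H=A^\top A$, let $d_i=H_{ii}\in[1-\rho,1+\rho]$, and let $B$ be $H$
with its diagonal set to zero. Splitting vectors into $2k$-sparse pieces shows that
submatrices of $H$ and $B$ with $O(k)$ rows and columns have spectral norm $O(1)$.
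Fix $S\supseteq\supp(\bar x)$ with $|S|=k$.

By Cramer's rule, the nonzero entries of $\bar x$ have modulus at least $2^{-P}$,
where $P$ is a fixed polynomial in the input length. Put
$\lambda_{\min}=2^{-P}/(10k)$. Call $x$ \emph{accurate} if
$\|x-\bar x\|\le4\lambda_{\min}\sqrt k$. The $k$ largest entries of an accurate vector
cover $\supp(\bar x)$, so solving $Ax=y$ on them gives $\bar x$. Success can be
recognized, because $\bar x$ is the only $k$-sparse solution. It therefore suffices
to list polynomially many vectors, one of which is accurate.

\paragraph{Step 1: a partial support suffices.}
Call a set $W$ \emph{useful} if $|W\cap S|-|W\setminus S|\ge\eta k$, or equivalently
$|W\triangle S|\le(1-\eta)k$. We claim that, for useful $W$ and
$\lambda=\lambda_{\min}$, the minimizer of $f(x)+\lambda\|x_{W^c}\|_1$ is unique and
accurate.

Let $S'=S\cup W$, so that $|S'|<2k$. Let $x$ minimize this objective subject to
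$|S'\cup\supp(x)|\le2k$, and let $u=\nabla f(x)$. Then $u_W=0$ and $|u_i|\le\lambda$ on
$S$. Also $u_i=-\lambda\sign(x_i)$ on $\supp(x)\setminus W$. Put
$F_0=S'\cup\{i:|u_i|=\lambda\}$. If $|F_0|\ge2k$, choose $F$ of size $2k$ with
$S'\cup\supp(x)\subseteq F\subseteq F_0$. Lemma~\ref{lem:key}, with $S'$ in place of
$S$, gives
\[
k-|W\setminus S|\le\frac{\rho^2}{1-\rho^2}|S\setminus W|\le k-|W\cap S|+O(\eta^2k),
\]
which contradicts usefulness. So $|F_0|<2k$. Any one coordinate can then be added
without violating the constraint, so $x$ is an unconstrained minimizer. All
minimizers share the same $Ax$, hence the same $u$. They are thus supported in $F_0$,
and so they coincide. Lemma~\ref{lem:key} shows that $x$ is accurate.

\paragraph{Step 2: the point where the Lasso path fails.}
Compute a minimizer of $f+\lambda\|\cdot\|_1$ for each
$\lambda=(1-\eta^4)^j\|A^\top y\|_\infty$, $j=0,1,\dots$, until
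$\lambda\le\lambda_{\min}$. For $j=0$ take the minimizer $0$. If each of these vectors
has at most $k$ nonzero entries outside $S$, the last is accurate by
Lemma~\ref{lem:key}.

Otherwise there are consecutive values $\lambda>\lambda'$, with minimizers $x,x'$ and
gradients $u,u'$, such that
$|\supp(x)\setminus S|\le k<|\supp(x')\setminus S|$. Lemma~\ref{lem:key} gives
$\|x-\bar x\|=O(\lambda\sqrt k)$. Since $f(\bar x)=0$, we have
$\|x'\|_1\le\|\bar x\|_1\le\|x\|_1+O(\lambda k)$. The optimality conditions then give
\[
\|A(x-x')\|^2=\langle u-u',x-x'\rangle
\le(\lambda-\lambda')(\|x'\|_1-\|x\|_1)=O(\eta^4\lambda^2k).
\]
Let $T_0\supseteq\supp(x)\setminus S$ index $k$ largest entries of $|u|$ outside $S$.
Comparing $u$ with $u'$ on $k$ indices of $\supp(x')\setminus S$ shows that
$\|u_{T_0}\|\ge(1-O(\eta^2))\lambda\sqrt k$.

The algorithm tries every grid point, so we may assume that it knows this $\lambda$.
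Rescale $y$ so that $\lambda=\frac12$, and change the signs of columns of $A$ so that
$g=-u$ is nonnegative. Put $w=\bar x-x$. Then $g=Hw$, $0\le g_i\le\frac12$, and
$w_ig_i\le0$ outside $S$. Expanding
$\|(w-g)_{S\cup T_0}\|^2\le(\frac12+\eta^2)\|w\|^2$ gives
\[
\tfrac12\|w_S-2g_S\|^2+\tfrac12\|w_{T_0}\|^2+\sum_{i\in S}\big(\tfrac14-g_i^2\big)
\le\eta^2\|w\|^2+\tfrac k4-\|g_{T_0}\|^2=O(\eta^2k).
\]
Note that $\frac14-g_i^2\ge\frac12(\frac12-g_i)\ge(\frac12-g_i)^2$. Define
\[
G=\{i:g_i\ge\tfrac12-\eta\},\qquad D=G\setminus S,\qquad n=|D| .
\]
The algorithm knows $G$. We have shown that
\begin{equation}\label{eq:near}
\|w-\one_S\|=O(\eta\sqrt k),\qquad |S\setminus G|=O(\eta k),
\end{equation}
and, since $w-\one_S$ is $2k$-sparse, that
\begin{equation}\label{eq:HS}
\|(H\one_S)_{S\cup T}-\tfrac12\one_{S\cup T}\|=O(\eta\sqrt k)
\qquad\text{for all } T\subseteq D \text{ with } |T|\le k .
\end{equation}

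\paragraph{Step 3: the block structure.}
Suppose $n\ge k$. Let $T\subseteq D$ with $|T|=k$, let $F=S\cup T$, and let
$E=I-H_{FF}$, acting on $\R^F$. By \eqref{eq:HS}, $E\one_S$ is within
$O(\eta\sqrt k)$ of $\frac12(\one_S-\one_T)$. Since $0\preceq\rho^2I-E^2\preceq I$,
\[
\|(\rho^2I-E^2)\one_S\|^2\le\rho^2k-\|E\one_S\|^2=O(\eta k).
\]
So $\frac12E(\one_S-\one_T)$ is within $O(\sqrt{\eta k})$ of $\frac12\one_S$. It follows
that $E\one_T$ is within $O(\sqrt{\eta k})$ of $-\frac12\one_F$. Hence
\[
\Psi(T):=\big\|(H\one_T)_{S\cup T}-\tfrac12\one_S-\tfrac32\one_T\big\|_1=O(\sqrt\eta\,k).
\]
Adding or removing at most $\eta k$ indices changes $\Psi$ by $O(\sqrt\eta\,k)$, by the
Cauchy--Schwarz inequality and the bound on submatrices. The estimate thus holds for
all $T\subseteq D$ with $||T|-k|\le\eta k$. For arbitrary $T$ we have
$\Psi(T)=O((k+|T|)^2)$.

Let $\mathcal Q$ be the set of $q\in\R^D$ with entries in $[0,1]$ and sum $k$. For
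$q\in\mathcal Q$, let $T$ contain each $i$ independently with probability $q_i$. Then
$\mathbb P(||T|-k|>\eta k)\le2\exp(-\eta^2k/3)$ and $\mathbb E|T|^4=O(k^4)$. So
$\mathbb E\Psi(T)=O(\sqrt\eta\,k)$ for $k\ge k_0$. Apply Jensen's inequality to each
coordinate, conditioning on $i\in T$ when $i\in D$. This gives
\begin{equation}\label{eq:block}
\sum_{i\in S}\big|(Bq)_i-\tfrac12\big|
+\sum_{i\in D}q_i\big|d_i+(Bq)_i-\tfrac32\big|=O(\sqrt\eta\,k)
\qquad\text{for all } q\in\mathcal Q .
\end{equation}
We write $\bar q=(k/n)\one_D$ for the uniform element of $\mathcal Q$.

\paragraph{Step 4: finding a useful set.}
The algorithm forms the sets $W$ of all three cases below and applies Step~1 to each.
We show that one of them is useful.

\medskip\noindent\emph{Case 1: $n\le(1+c_1)k$.}
Take any $J\subseteq G$ of size $\min\{|G|,2k\}$, and let $z=H_{JJ}^{-1}g_J$. By
\eqref{eq:near}, $|S\setminus J|=O((c_1+\eta)k)$. Since
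$z-\one_{S\cap J}=H_{JJ}^{-1}(H(w-\one_{S\cap J}))_J$, we get
$\|z-\one_S\|^2=O((c_1+\eta)k)$. Thus $W=\{i:z_i\ge\frac12\}$ satisfies
$|W\triangle S|=O((c_1+\eta)k)$, and it is useful for small $c_1$ and $\eta$.

\medskip\noindent\emph{Case 2: $n\ge C_1k$.}
Let $\beta=B\bar q$, and let $\bar\beta$ and $\bar d$ be the means of $\beta_i$ and $d_i$
over $D$. For a $k$-subset $Z$ of $D$, apply \eqref{eq:block} to $\bar q$ and to
$\frac12(\bar q+\one_Z)$, whose entries are at least those of $\bar q/2$. By the
symmetry of $B$,
\[
\bar d+\bar\beta=\tfrac32+O(\sqrt\eta),\qquad
\bar d+\tfrac12\bar\beta+\frac1{2k}\sum_{i\in Z}\beta_i=\tfrac32+O(\sqrt\eta).
\]
So the mean of $\beta$ on every $k$-subset of $D$ is $\bar\beta+O(\sqrt\eta)$. Next,
average $\one_U^\top H\one_U\le2k(1+\rho)$ over the $2k$-subsets $U$ of $D$:
\[
\bar d+\frac{(2k-1)n}{k(n-1)}\,\bar\beta\le1+\rho .
\]
Hence $\bar\beta\le\rho-\frac12+O(\sqrt\eta+1/k)$. As $1/\sqrt2-\frac12<\frac14$, all these
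means are at most $\frac14$. Fewer than $k$ entries of $\beta$ on $D$ therefore exceed
$\frac14$. Take $k$ entries that do not, and replace $j$ of them by entries that are at
least $0.3$. The mean rises by at least $0.05j/k$. So only $O(\sqrt\eta\,k)$ entries of
$\beta$ on $D$ are at least $0.3$. By \eqref{eq:block}, only $O(\sqrt\eta\,k)$ entries on
$S$ are below $0.49$.

The algorithm computes
\[
\beta'=\frac k{|G|}B\one_G=\frac n{|G|}\beta+\frac k{|G|}B\one_{S\cap G}.
\]
Here $1-1/C_1\le n/|G|\le1$. The last term has norm $O(\sqrt k/C_1)$ on every set of $k$
indices, so for large $C_1$ only $O(k/C_1^2)$ of its entries have modulus at least
$0.05$. Therefore $W=\{i\in G:\beta'_i\ge0.4\}$ satisfies
$|W\triangle S|=O((C_1^{-2}+\sqrt\eta)k)$, and it is useful.

\medskip\noindent\emph{Case 3: $(1+c_1)k<n<C_1k$.}
Let $\gamma=\min\{1/(2C_1),c_1/(1+c_1)\}$. Suppose $z\in\R^D$ has sum zero and
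$\|z\|_\infty\le1$. Then $\bar q$ and $\bar q+\gamma z$ lie in $\mathcal Q$, and their
entries on $D$ are at least $\gamma$. Applying \eqref{eq:block} to both gives
$\|(Bz)_G\|_1=O(\sqrt\eta\,k)$.

Let $h\in\R^G$ with $\|h\|_\infty\le1$, and let $a$ be a median entry of $Bh$ on $D$.
Choose $z$ equal to $1$ on the $\lfloor n/2\rfloor$ largest of these entries, $-1$ on the
$\lfloor n/2\rfloor$ smallest, and $0$ elsewhere. Then
\begin{equation}\label{eq:flat}
\sum_{i\in D}|(Bh)_i-a|=\langle Bh,z\rangle=\langle h,Bz\rangle=O(\sqrt\eta\,k).
\end{equation}
Thus $Bh$ is always nearly constant on $D$. We now find $h$ for which it is far from
constant on $G$.

By \eqref{eq:near} and \eqref{eq:HS}, the vector $(B\one_{S\cap G})_G$ is within
$\ell_1$-distance $O(\sqrt\eta\,k)$ of the vector with entries $\frac12$ on $D$ and
$\frac12-d_i$ on $S\cap G$. Pair each index of $S\cap G$ with a different index of $D$,
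and recall that $d_i\ge1-\rho>0.29$. It follows that $(B\one_{S\cap G})_G$ is at
$\ell_1$-distance at least $k/4$ from every multiple of $\one_G$. Let $\Pi$ be the map on
$\R^G$ that subtracts the mean. The algorithm of \citet{AN}, applied to $\Pi B_{GG}$,
finds a sign vector $h$ with $\|\Pi B_{GG}h\|_1\ge c_0k/4$.

Let $a$ be the corresponding median. The algorithm can try every entry of $B_{GG}h$ for
$a$. Put $\xi=B_{GG}h-a\one_G$. Since $\|\Pi\xi\|_1\le2\|\xi\|_1$, we have
$\|\xi\|_1\ge c_0k/8$, and \eqref{eq:flat} gives $\|\xi_{S\cap G}\|_1\ge c_0k/10$. Also
$\|\xi\|=O(\sqrt k)$, because $na^2/2\le\|B_{GG}h\|^2=O(k)$. Let
$W=\{i\in G:|\xi_i|\ge c_0/20\}$. Then $\|\xi_{W\cap S}\|_1\ge c_0k/20$. By the
Cauchy--Schwarz inequality, $|W\cap S|\ge c_2k$ for some $c_2>0$ independent of $\eta$.
By \eqref{eq:flat}, $|W\setminus S|=O(\sqrt\eta\,k)$. So $W$ is useful for small $\eta$.

\medskip
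There are polynomially many grid points, and polynomially many sets $W$ for each. The
last Lasso solution of Step~2 and the minimizers of Step~1 therefore form a list of
polynomial size that contains an accurate vector. \qed

\end{document}
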